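\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\All}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sys}{\mathsf{S}}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\AGL}{\mathrm{AGL}}

\begin{document}
\title{Which Monotone ICI-Free Systems Have a\\
Closed-Form Count-Constrained Capacity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a monotone set of forbidden high--low--high triples over a $q$-ary
alphabet, the count-constrained capacity is shown to have a closed form
if and only if the set is a Cartesian product. When all such triples are
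forbidden and $q\ge3$, any exact formula built from polynomial roots,
exponentials, logarithms and integrals must solve an equation of degree
at least $(4^q+2)/6$, and this bound is attained.
\end{abstract}

\section{Introduction}

Fix $q\ge2$, and let $\Sigma=\{0,1,\ldots,T\}$, with $T=q-1$, be the set
of charge levels of a flash memory cell. A \emph{valley} is a word $svs'$
over $\Sigma$ with $s>v<s'$. These are the high--low--high patterns
responsible for inter-cell interference (ICI). A nonempty set $\F$ of
valleys is \emph{monotone} if a word of $\F$ stays in $\F$ when an outer
symbol is raised or the middle symbol is lowered. In other words, a
pattern that is worse than a forbidden one is also forbidden.
\emph{All forbidden sets in this paper are monotone sets of valleys.}
We call $\F$ a \emph{product} if $\F=A\times L\times B$ for some
$A,L,B\subseteq\Sigma$.

Let $\Sys_\F$ be the set of words with no substring in $\F$. Given a
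probability vector $p=(p_s)_{s\in\Sigma}$ with positive entries, let
$N_n(p,\varepsilon)$ count the words of length $n$ in $\Sys_\F$ in which
each symbol $s$ has frequency within $\varepsilon$ of $p_s$. The
\emph{count-constrained capacity} is
\[
\capa(\F,p)=\lim_{\varepsilon\to0^+}\limsup_{n\to\infty}
\frac1n\log N_n(p,\varepsilon),
\]
with logarithms taken to base $2$.

Qin, Yaakobi and Siegel~\cite{QYS} found this capacity for balanced binary
words avoiding $101$. For the products $H\times L\times H$, Chee et
al.~\cite{CCK} expressed it as the maximum of a bivariate function.
Kashyap, Roth and Siegel~\cite{KRS} then used the duality method
of~\cite{MR} to give an exact formula for these products. Whatever the
value of $q$, their formula needs only one root of a cubic. They suggested
that the method might extend to other systems, and noted that a key
elimination step works whenever some symbol has a ``home state.'' Every
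monotone $\F$ has such a symbol, namely $T$. Moreover, sets that are not
products do arise in practice: on the basis of device measurements,
Hareedy et al.~\cite{HZSC} forbid
\begin{equation}\label{eq:Lq}
\mathcal{L}_q=\{svs' : s,s'\ge q/2,\ v<\min(s,s')\}.
\end{equation}
We know of no earlier result that rules out an exact formula for the
count-constrained capacity of any of these systems.

Here we determine how far the result of~\cite{KRS} extends among monotone
sets. Theorem~\ref{thm:main} shows that $p\mapsto\capa(\F,p)$ can be written
with radicals, exponentials, logarithms and integrals if and only if $\F$
is a product. In every other case there is no such formula on any open set
of vectors $p$, and $2^{\capa(\F,p)}$ is not expressible by radicals for
almost all rational $p$ (Corollary~\ref{cor:numbers}).
Theorem~\ref{thm:all} measures the failure for the set of all valleys. There
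the cubic gives way to an equation of degree exactly $(4^q+2)/6$ with full
symmetric Galois group, and for $q\ge3$ equations of lower degree cannot
replace it. The degree is at most $27^q$ for every monotone set, so its
worst-case order is $2^{\Theta(q)}$.

\section{Generating Functions and Galois Groups}

Attach a variable $x_s$ to each symbol, and write $x^w$ for the product of
the variables along a word $w$. Let $X=\mathrm{diag}(x_s)$, and let $M$ be
the $q\times q$ matrix with entries $M_{ss'}=\sum_{v:\,svs'\in\F}x_v$.
Two valleys in a word can overlap only in one outer symbol. A word with
some occurrences of $\F$ marked therefore splits uniquely into chains
$s_0v_1s_1\cdots v_js_j$ of $j\ge0$ marked valleys. Inclusion--exclusion,
in the form of the cluster method~\cite{GJ}, gives
\begin{equation}\label{eq:G}
\sum_{w\in\Sys_\F}x^w=\frac1{1-G},\qquad
G=\sum_{j\ge0}\one^\top(-XM)^jX\one=\one^\top(X^{-1}+M)^{-1}\one .
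\end{equation}

Put $x'=(x_0,\ldots,x_{T-1})$, and let $W(x')$ be the sum of $x^w$ over the
words $w$ on $\Sigma\setminus\{T\}$ with $TwT\in\Sys_\F$. These words form
a regular language containing the empty word and all $s^n$ with $s<T$ and
$n\ge2$. Thus $W=P/Q$ for coprime polynomials $P,Q$ over $\mathbb{Q}$ with
$Q(0)\ne0$. Since $T$ is never the middle of a valley, cutting words at
the occurrences of $T$ shows that
\[
\frac1{1-G}=Z_0+\frac{x_TZ_1}{1-x_TW},
\]
where $Z_0$ and $Z_1\neq0$ do not involve $x_T$. So $G$ is fractional linear
in $x_T$, and the solution of $G=1$ is $x_T=1/W$. We let $V_\F$ be the
hypersurface in $(\C^*)^q$ defined by the irreducible polynomial
\[
f_\F=Q-x_TP .
\]

The \emph{(logarithmic) Gauss map} of a hypersurface $f=0$ is
\[
\gamma(x)=(x_0\partial_0f:\cdots:x_T\partial_Tf)\in\PP^{q-1}.
\]
We use the affine coordinates $r_s=p_s/p_T$, $s<T$, on the target. On
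$V_\F$ the map is then $r_s=x_s\partial_sW/W$. Its connection with growth
rates is standard (see~\cite{MR,PW}), and we prove the form that we need.

\begin{proposition}\label{prop:cap}
For each $p$ there is a positive point $x(p)\in V_\F$, depending
analytically on $p$, at which the series $W$ converges and
$\gamma(x(p))=p$. It satisfies
\[
\capa(\F,p)=-\sum_{s\in\Sigma}p_s\log x_s(p).
\]
\end{proposition}

\begin{proof}
The positive points where $W$ converges form an open set, since convergence
means that the weighted matrix of a trim deterministic automaton for the
language has spectral radius below $1$. Write $x_s=2^{\xi_s}$ for $s<T$.
The function $\log W-r\cdot\xi$ is convex and lower semicontinuous in $\xi$.
It tends to infinity with $|\xi|$, because $W\ge1+\sum_{s<T}x_s^n$ for every
$n\ge2$. Its Hessian is a positive multiple of the covariance matrix of the
symbol counts under the distribution $x^w/W$. This matrix is nonsingular, as
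the empty word and the words $ss$ have positive probability. Hence there is
a unique minimizer, it is analytic in $r$, and it satisfies
$x_s\partial_sW/W=r_s$. Set $x_T=1/W$.

Draw $j$ blocks $Tw$ independently, with probabilities $x_Tx^w$. Their
concatenation $u$ lies in $\Sys_\F$ and has probability $x^u$. Conversely,
every word of $\Sys_\F$ becomes such a concatenation if we double its two
end symbols and prefix $T$. So $\Sys_\F$ has $O(\prod_sx_s^{-n_s})$ words
with symbol counts $(n_s)$, which proves the upper bound. By the law of
large numbers, with probability tending to $1$ the word $u$ has length
$O(j)$ and frequencies within $\varepsilon$ of $p$. Some length $n\ge j$
carries $\Omega(1/j)$ of this probability, and each of the words concerned
has probability $2^{n(\sum p_s\log x_s+O(\varepsilon))}$. This proves the
lower bound.
\end{proof}

In particular, $\gamma$ is dominant on $V_\F$. Let $d(\F)$ be its degree,
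known in statistics as the maximum likelihood degree of $V_\F$. Let
$\Gamma(\F)$ be the Galois group of the Galois closure of
$\C(V_\F)/\C(r)$. It acts transitively on the $d(\F)$ points of a general
fiber. Any local inverse $y(p)$ of $\gamma$ satisfies
$\sum_sp_s\,dy_s/y_s=0$, so that
\begin{equation}\label{eq:grad}
\frac{\partial}{\partial r_s}\Bigl(\log y_T+\sum_{v<T}r_v\log y_v\Bigr)
=\log y_s\qquad(s<T).
\end{equation}

We now say what counts as a formula. A function of $p$ is
\emph{$k$-explicit} if its germ at some point lies in the last field of a
tower $\C(r)=K_0\subseteq\cdots\subseteq K_m$ of fields of meromorphic germs,
where each step $K_{i+1}=K_i(\theta)$ is of one of three kinds:
\begin{itemize}
\item $\theta$ is algebraic of degree at most $k$ over $K_i$;
\item all $\partial\theta/\partial r_s$ lie in $K_i$;
\item all $\theta^{-1}\partial\theta/\partial r_s$ lie in $K_i$.
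\end{itemize}
The last two kinds allow integrals, logarithms, exponentials, trigonometric
functions and radicals of any order. A function has a \emph{closed form} if
it is $4$-explicit. This notion follows solvability by
$k$-quadratures~\cite{Kh}; see~\cite{Duff} for a related measure of
algebraic complexity. A \emph{section} of a group is a quotient of a
subgroup. The next lemma adapts a classical argument going back to
Liouville, and is proved in Appendix~\ref{app:liouville}.

\begin{lemma}\label{lem:liouville}
If $\capa(\F,\cdot)$ has a closed form, then $\Gamma(\F)$ is solvable. If it
is $k$-explicit and the alternating group $\Alt(n)$, $n\ge5$, is a section of
$\Gamma(\F)$, then $k\ge n$.
\end{lemma}

We compute degrees and groups with the help of three known facts. Here
$\chi$ denotes the Euler characteristic.

\begin{itemize}
\item[(E)] For a smooth closed hypersurface $V\subset(\C^*)^n$, a general
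fiber of $\gamma$ has $(-1)^{n-1}\chi(V)$ points
\cite{FK}, \cite[Thm.~1]{Huh}. For a surface whose only singularities are
ordinary double points, the number is the Euler characteristic of the smooth
locus. This is \cite[Cor.~2.8]{RW}, whose correction terms vanish because
the complex link of such a point is an annulus.

\item[(R)] Let $\Pi$ be a hyperplane $p_s=0$. Let $D_1,\ldots,D_m$ be distinct
prime divisors on a variety that is birational to $V_\F$ and smooth at their
general points. Suppose that $\gamma$ maps $D_i$ dominantly to $\Pi$ with
degree $\delta_i$, and that a local equation of $\Pi$ vanishes to order
$\nu_i$ along $D_i$. Then $\Gamma(\F)$ has a subgroup $H$ with a cyclic normal
subgroup $I$ (the decomposition and inertia groups) such that the $D_i$
correspond to distinct $H$-orbits. The $i$th of these consists of $\delta_i$
orbits of $I$, each of size $\nu_i$. The group $H$ permutes these $I$-orbits
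as the monodromy group of $\bigsqcup_iD_i\to\Pi$ permutes its sheets
\cite[Chs.~I and~IV]{SerreLF}.

\item[(S)] A solvable primitive permutation group has prime-power degree
$\ell^j$ and lies in the affine group $\AGL(j,\ell)$~\cite{DM}.
\end{itemize}
For a prime $\ell\ge5$, the commutator subgroup of any section of
$\AGL(1,\ell)$ has order dividing $\ell$. So the symmetric group $\Sym(3)$ is
not such a section.

Letting one frequency vanish is a known way to decompose a maximum
likelihood degree~\cite{GR}. Through~(R) it also gives information on the
group.

\begin{lemma}\label{lem:restrict}
Let $T\in\Sigma'\subseteq\Sigma$, and suppose that the restriction
$\F'=\F\cap(\Sigma')^3$ is nonempty. Then $\Gamma(\F')$, computed over the
ordered alphabet $\Sigma'$, is a section of $\Gamma(\F)$.
\end{lemma}

\begin{proof}
It suffices to delete one symbol $s$. Setting $x_s=0$ in the series $W$ of
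$\F$ gives that of $\F'$. Hence $f_\F|_{x_s=0}$ is $f_{\F'}$ times a nonzero
polynomial free of $x_T$. So $V_{\F'}$ is a divisor on the affine
hypersurface $f_\F=0$, that hypersurface is smooth at its general point, and
$\gamma$ restricts to the Gauss map of $V_{\F'}$. Apply~(R).
\end{proof}

\begin{lemma}\label{lem:primitive}
A transitive group is primitive if it has a subgroup with exactly two
orbits, of coprime sizes.
\end{lemma}

\begin{proof}
Take a system of blocks. If some block meets both orbits, the subgroup is
transitive on the blocks, and the number of blocks divides both orbit sizes.
Otherwise the block size divides both. Either way the system is trivial.
\end{proof}

\section{The Degree and Galois Group of $\capa(\F,p)$}

\subsection{The Case Where All Valleys Are Forbidden}

Let $\All_q$ be the set of all valleys over $\Sigma$; for instance,
$\All_2=\{101\}$. Put $d_q=(4^q+2)/6$. These numbers are odd, and
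\begin{equation}\label{eq:dq}
d_1=1,\qquad d_q=d_{q-1}+2\cdot4^{q-2}=4d_{q-1}-1 .
\end{equation}

\begin{theorem}\label{thm:all}
For every $q\ge2$,
\[
d(\All_q)=\frac{4^q+2}{6}\qquad\text{and}\qquad\Gamma(\All_q)=\Sym(d_q).
\]
For $q\ge3$, the function $\capa(\All_q,\cdot)$ is $k$-explicit if and only
if $k\ge d_q$.
\end{theorem}

We first describe $V_{\All_q}$. Let $G_i$ be the function $G$ for the set of
all valleys over $\{i,\ldots,T\}$. Row and column $i$ of its matrix $M$
vanish, and the remaining block is the matrix for $G_{i+1}$ plus
$x_i\one\one^\top$. The Sherman--Morrison formula turns~\eqref{eq:G} into
\[
G_i=x_i+\frac1{x_i+1/G_{i+1}},\qquad G_T=x_T .
\]
Continued fractions of this kind for peaks and valleys are due to Heubach
and Mansour~\cite{HM}. Solving for $G_{i+1}$ leads to the recursion
\begin{equation}\label{eq:rec}
g_0=\alpha,\qquad \frac1{g_{i+1}}=\frac1{g_i-x_i}-x_i ,
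\end{equation}
each step of which is an automorphism of $\PP^1$. Explicitly, $g_i=Q_i/P_i$,
where $(Q_0,P_0)=(\alpha,1)$ and
\[
Q_{i+1}=Q_i-x_iP_i,\qquad P_{i+1}=(1+x_i^2)P_i-x_iQ_i .
\]
This substitution has determinant $1$, so $P_i$ and $Q_i$ have no common
zero. Define
\[
Y_n(\alpha,\beta)=\{(x_0,\ldots,x_{n-1})\in(\C^*)^n: g_n=\beta\}.
\]
For $\alpha=1$ the equation $G_0=1$ reads $x_T=g_T$. Hence $f_{\All_q}=Q_q$
and $V_{\All_q}=Y_q(1,0)$.

\begin{lemma}\label{lem:count}
Let $J=[-1,1]$, $\alpha\in J$, $\beta\in\PP^1\setminus J$ and $n\ge1$. Then
$0$ and $\beta$ are regular values of $g_n:(\C^*)^n\to\PP^1$. A general fiber
of the Gauss map of $Y_n(\alpha,\beta)$ has $2\cdot4^{n-1}$ points. For
$Y_n(\alpha,0)$ it has $d_n$ points if $\alpha\ne0$, and $d_n-1$ points if
$\alpha=0$.
\end{lemma}

\begin{proof}
Each step of~\eqref{eq:rec} is an automorphism. So at a critical point of
$g_n$, every $g_{i+1}$ is critical as a function of $x_i$. This forces
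$g_i-x_i=\pm1$, and so $g_{i+1}=1/(\pm2-g_i)$. By induction
$g_n\in J\setminus\{0\}$, which proves the first claim.

Fix $x_0,\ldots,x_{n-2}$, and put $g=g_{n-1}$. For finite $g$, the condition
$g_n=\beta$ on $x=x_{n-1}$ is the quadratic $(g-x)(x+1/\beta)=1$. It has a
zero root when $g=\beta$ and a double root when $g+1/\beta=\pm2$. For
$g=\infty$ the condition is $x=-1/\beta$. In all cases, including
$\beta=\infty$, the number of nonzero solutions is $2$ minus the number of
occurrences of $g$ in the list
\[
\beta,\qquad 2-1/\beta,\qquad -2-1/\beta,\qquad\infty .
\]
All four entries lie outside $J$. Summing over the entries $\beta'$ gives
\[
\chi(Y_n(\alpha,\beta))=2\chi((\C^*)^{n-1})
-\sum_{\beta'}\chi(Y_{n-1}(\alpha,\beta')).
\]
For $n=1$ the right side is $2$, and for $n\ge2$ its first term vanishes.
Hence $\chi(Y_n(\alpha,\beta))=2(-4)^{n-1}$.

Finally, $g_n=0$ means $x_{n-1}=g_{n-1}$, so
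\[
\chi(Y_n(\alpha,0))=\chi((\C^*)^{n-1})-\chi(Y_{n-1}(\alpha,0))
-\chi(Y_{n-1}(\alpha,\infty)).
\]
For $n=1$ this is $1$ if $\alpha\ne0$ and $0$ otherwise. The lemma now follows
from~\eqref{eq:dq} and~(E).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Lemma~\ref{lem:count} gives the degree. Write $\Gamma=\Gamma(\All_q)$.

\emph{Step 1: $\Gamma$ contains an odd permutation.}
The function $g_q$ depends on $x_0$ only through
$g_1=(1-x_0)/(1-x_0+x_0^2)$, so we may let $x_0$ range over $\PP^1$. The
slices $x_0=0$, $x_0=2$ and $x_0=\infty$ of the hypersurface $g_q=0$ are
\[
Y_{q-1}(1,0),\qquad Y_{q-1}(-1/3,0),\qquad Y_{q-1}(0,0).
\]
By Lemma~\ref{lem:count}, the hypersurface is smooth along them, and they
have local equations $x_0$, $x_0-2$ and $1/x_0$. Near them,
$x_0\partial_0g_q$ is a nonvanishing function times
\[
x_0\frac{dg_1}{dx_0}=\frac{x_0^2(x_0-2)}{(1-x_0+x_0^2)^2},
\]
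which vanishes to orders $2$, $1$ and $1$. Thus $\gamma$ sends each slice to
$p_0=0$ by the Gauss map of that slice. The dominant components of the three
slices have total degrees $d_{q-1}$, $d_{q-1}$ and $d_{q-1}-1$. As
\[
2d_{q-1}+d_{q-1}+(d_{q-1}-1)=d_q,
\]
they account for the whole fiber in~(R). A generator of the inertia group
is therefore a product of $d_{q-1}$ disjoint transpositions, and is odd. For
$q=2$ this already gives $\Gamma=\Sym(3)$.

\emph{Step 2: $\Gamma$ is primitive for $q\ge3$.}
Now let $x_T=g_T$ range over $\PP^1$. The slices $x_T=0$ and $x_T=\infty$ are
$Y_{q-1}(1,0)$ and $Y_{q-1}(1,\infty)$, and they map to $p_T=0$ by their Gauss
maps. The first is $V_{\All_{q-1}}$, which is irreducible. The second is
defined by $(1+x_n^2)P_n-x_nQ_n$ with $n=q-2$. As a quadratic in $x_n$, this
has coprime coefficients and discriminant $Q_n^2-4P_n^2$. On setting all
variables other than $x_0$ to zero, the discriminant becomes
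\[
-(1-x_0+2x_0^2)(3-3x_0+2x_0^2).
\]
So it is not a square, and the second slice is irreducible too. By~(R),
$\Gamma$ has a subgroup with orbits of sizes $d_{q-1}$ and $2\cdot4^{q-2}$.
These are coprime and sum to $d_q$, so Lemma~\ref{lem:primitive} applies.

\emph{Step 3: $\Gamma$ contains $\Alt(d_q)$ for $q\ge3$.}
By induction and Lemma~\ref{lem:restrict}, $\Sym(m)$ is a section of $\Gamma$,
where $m=d_{q-1}\ge3$. For $q=3$ and $q=4$ the degrees are $11$ and $43$. A
primitive group of one of these degrees that does not contain the alternating
group lies in $\AGL(1,d_q)$, or is $\mathrm{PSL}(2,11)$ or $M_{11}$
\cite[\S\S3.5, 7.7]{DM}. The first possibility is excluded by the section
$\Sym(3)$. The other two groups are simple, and are excluded by Step~1.

For $q\ge5$ we use Mar\'oti's theorem~\cite[Cor.~1.2]{Ma}: a primitive group
of degree $n>24$ that does not contain $\Alt(n)$ has order less than $2^n$.
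Here $m\ge43$, and $|\Gamma|\ge m!>2^{4m-1}=2^{d_q}$. Indeed,
$43!>6\cdot10^{52}>2^{171}$, and each further factor exceeds $16$.

Steps 1 and 3 give $\Gamma=\Sym(d_q)$. The last assertion follows from
Lemma~\ref{lem:liouville} in one direction and from
Proposition~\ref{prop:cap} in the other.
\end{proof}

No monotone set has a degree that is more than exponential in $q$.

\begin{proposition}\label{prop:upper}
Every monotone set $\F$ of valleys satisfies $d(\F)\le27^q$.
\end{proposition}

\begin{proof}
As a nonconstant ratio of polynomials of degree at most one in $x_T$, the
function $G$ has its denominator $\det(\mathrm{Id}+XM)$ nonzero at a general
point of $V_\F$. There put $u=(X^{-1}+M)^{-1}\one$ and
$v=(X^{-1}+M^\top)^{-1}\one$. For general $p$, each point of $\gamma^{-1}(p)$
gives an isolated solution $(x,u,v,t)$ of
\begin{gather*}
u=X(\one-Mu),\qquad v=X(\one-M^\top v),\qquad\one^\top u=1,\\
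v_s\bigl(1-(Mu)_s\bigr)-x_sv^\top(\partial_sM)u=tp_s\qquad(s\in\Sigma),
\end{gather*}
where the last left side is $x_s\partial_sG$. One equation is linear and the
other $3q$ have degree at most $3$. Apply B\'ezout's theorem.
\end{proof}

\subsection{The General Monotone Case}

\begin{theorem}\label{thm:main}
For a monotone set $\F$ of valleys, the following are equivalent.
\begin{enumerate}
\item[(a)] $\capa(\F,\cdot)$ has a closed form.
\item[(b)] $\Gamma(\F)$ is solvable.
\item[(c)] $\F$ is a product.
\end{enumerate}
When they hold, $d(\F)=3$ and $\Gamma(\F)=\Sym(3)$.
\end{theorem}

The proof reduces all alphabets to nine small cases. Over three symbols, let
\[
\F_1=\{102,201,202\},\quad\F_2=\{102,202,212\},\quad
\F_3=\F_1\cup\{212\},\quad\F_4=\All_3 .
\]
Over four symbols, let
\begin{align*}
\F_5&=\{103,202,203,302,303\},&\F_6&=\{203,303,313\},\\
\F_7&=\{202,203,302,303,313\},&\F_8&=\F_7\cup\{213\}.
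\end{align*}
Over five symbols, let
$\F_9=(\{2,3,4\}\times\{0,1\}\times\{3,4\})\setminus\{213\}$.
Reversing all the words of $\F$ does not change $W$, so we identify a set
with its reversal. We also renumber the symbols of a restriction in
increasing order.

\begin{lemma}\label{lem:minors}
If $\F$ is not a product, then its restriction to some subalphabet
containing $T$ is one of $\F_1,\ldots,\F_9$.
\end{lemma}

\begin{proof}
Over three symbols, the monotone sets that are not products are
$\F_1,\ldots,\F_4$. We may therefore assume that every restriction to
$\{0,s,T\}$ is a product. Put
\[
\alpha=\min\{s:s0T\in\F\},\quad\beta=\min\{s:T0s\in\F\},\quad
\lambda=\max\{v:TvT\in\F\},
\]
with $\alpha\le\beta$ after a reversal if necessary. The assumption gives
$\beta0\beta\in\F$. It also gives $\lambda<\alpha$, since a product containing
$\alpha0T$ and $T\alpha T$ would contain $\alpha\alpha T$, which is not a
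valley. By monotonicity,
$\F\subseteq[\alpha,T]\times[0,\lambda]\times[\beta,T]$, with equality if
$\alpha\lambda\beta\in\F$. Hence $\alpha\lambda\beta\notin\F$.

\emph{Case 1: $\beta\lambda\beta\notin\F$.} Then $0<\lambda<\beta<T$. The
restriction to these four symbols is $\F_7$ together with a subset of
$\{213,312\}$. If the subset has at most one element, we get $\F_7$ or $\F_8$.
Otherwise the restriction to $\{\lambda,\beta,T\}$ is $\F_1$.

\emph{Case 2: $\beta\lambda\beta\in\F$.} Then $\alpha<\beta$. If
$\alpha0\beta\notin\F$, then $\beta<T$ and the restriction to
$\{0,\alpha,\beta,T\}$ is $\F_5$. If $\alpha\lambda T\notin\F$, then
$\lambda>0$ and the restriction to $\{0,\lambda,\alpha,T\}$ is $\F_6$. If both
words are in $\F$, then $0<\lambda<\alpha<\beta<T$, and the restriction to
these five symbols is $\F_9$.
\end{proof}

The following lemma is proved in Appendix~\ref{app:nine}.

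\begin{lemma}\label{lem:nine}
None of the groups $\Gamma(\F_1),\ldots,\Gamma(\F_9)$ is solvable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:liouville} shows that (a) implies (b).
Lemmas~\ref{lem:restrict}, \ref{lem:minors} and~\ref{lem:nine} show that (b)
implies (c).

Now let $\F=A\times L\times B$, where we may assume $A\supseteq B$. The case
$A=B$ is the one solved in~\cite{KRS}. Partition $\Sigma$ into $L$, $B$,
$A\setminus B$ and the remainder $N$. Let $\ell$, $h$, $c$ and $\eta$ be the
sums of the $x_s$ over these four classes, and write $\rho_Y=\sum_{s\in Y}p_s$.
By~\eqref{eq:G},
\[
G=\eta+\ell+u,\qquad\text{where }u=\frac{c+h}{1+\ell h}.
\]
Put $w=h/(1+\ell h)$ and $m=u\ell w$. At $x(p)$ we have $G=1$ and
$x_s\partial_sG=tp_s$ for some $t$. Summing the latter equations over $N$,
$L$, $A$ and $B$ gives
\[
\eta=t\rho_N,\qquad\ell=t\rho_L+m,\qquad u=t\rho_A+m,\qquad w=t\rho_B+m .
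\]
The equation $G=1$ becomes $t=1-2m$, and therefore
\[
m=\bigl(\rho_A+(1-2\rho_A)m\bigr)\bigl(\rho_L+(1-2\rho_L)m\bigr)
\bigl(\rho_B+(1-2\rho_B)m\bigr).
\]
Since $m=1/2$ is not a root, $t\ne0$, and $x_s$ is proportional to $p_s$ within
each class. Also $h=w/(1-\ell w)$ and $c=u(1+\ell h)-h$. Thus $x(p)$ is
rational in $p$ and one root $m$ of a cubic, and Proposition~\ref{prop:cap}
gives~(a). Finally, $d(\F)\le3$, while restriction to $\{0,T\}$ shows that
$\Gamma(\All_2)=\Sym(3)$ is a section of $\Gamma(\F)$.
\end{proof}

One might still hope for a separate formula at each rational $p$. The next
result, proved in Appendix~\ref{app:numbers}, rules this out. For a vector
$n$ of $q$ positive integers, write $|n|=\sum_sn_s$.

\begin{corollary}\label{cor:numbers}
Let $\F$ be a monotone set of valleys. For all $n$ outside a set of natural
density zero, $2^{|n|\capa(\F,n/|n|)}$ is an algebraic number of degree exactly
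$d(\F)$, and the Galois group of its minimal polynomial contains $\Gamma(\F)$.
If $\F$ is not a product, then for these $n$ the number $2^{\capa(\F,n/|n|)}$
is not expressible by radicals.
\end{corollary}

\section{Discussion}

The method of~\cite{KRS} eliminates one variable by means of a home state and
then solves the remaining equations. For monotone sets the elimination is
always available: it is the substitution $x_T=1/W$. Theorem~\ref{thm:main}
shows that the remaining equations can be solved in closed form only for
products. In particular, among monotone sets that treat the left and right
neighbors alike, the systems of~\cite{KRS} are exactly those with a
closed-form count-constrained capacity.

The lower bounds are large for alphabets in current use. The restriction of
the set $\mathcal{L}_q$ in~\eqref{eq:Lq} to its top $q/2+1$ symbols is
$\All_{q/2+1}$. By Theorem~\ref{thm:all} and Lemmas~\ref{lem:liouville}
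and~\ref{lem:restrict}, a $k$-explicit formula for $\capa(\mathcal{L}_q,\cdot)$
needs
\[
k\ge11\ \ (q=4),\qquad k\ge171\ \ (q=8),\qquad k\ge43691\ \ (q=16).
\]
The count constraint is what causes this growth. Setting all $x_s$ equal
in~\eqref{eq:G} shows that the ordinary capacity of $\Sys_\F$ is the logarithm
of an algebraic number of degree at most $2q$.

These bounds concern exact formulas; numerical evaluation remains a convex
problem. The results quoted in Step~3 of the proof of Theorem~\ref{thm:all}
rest on the classification of finite simple groups, whereas the degree formula
and Theorem~\ref{thm:main} do not. We have not classified non-monotone sets,
nor determined whether $\All_q$ has the largest degree among monotone sets.

\appendices

\section{Proof of Lemma~\ref{lem:liouville}}\label{app:liouville}

Suppose that $\capa(\F,\cdot)$ is $k$-explicit. Let $\mathcal{C}$ be a class of
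finite groups that contains $\Sym(k)$ and the cyclic groups, and is closed
under subgroups, quotients and extensions. We show that
$\Gamma=\Gamma(\F)$ belongs to $\mathcal{C}$. The first assertion then follows
with $k=4$ and the class of solvable groups. The second follows because, for
$k<n$, the groups without a section $\Alt(n)$ form such a class.

By Proposition~\ref{prop:cap} and~\eqref{eq:grad}, all $\log x_s(p)$ lie in the
last field of the tower. After adjoining exponentials, we may assume that
$K_m$ contains $K_0(x(p))\cong\C(V_\F)$.

Each step $K_{i+1}=K_i(\theta)$ is either purely transcendental or contained in
a Galois extension of $K_i$ with group in $\mathcal{C}$. This is clear for
steps of the first kind. For the other two, suppose that $\theta$ is algebraic
of degree $j$. In the second kind, $j\theta-\mathrm{Tr}\,\theta$ has zero
derivatives, so $\theta\in K_i$. In the third, $\theta^j/\mathrm{Norm}\,\theta$
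has zero derivatives, so the extension is cyclic.

Let $E$ be the Galois closure of $K_0(x(p))$ over $K_0$, inside an algebraic
closure of $K_m$, and put $\Gamma_i=\mathrm{Gal}(E/E\cap K_i)$. By the previous
paragraph, $\Gamma_{i+1}$ contains a normal subgroup of $\Gamma_i$ with quotient
in $\mathcal{C}$. Let $R$ be the smallest normal subgroup of $\Gamma$ with
$\Gamma/R\in\mathcal{C}$. The corresponding subgroup of $R$ is characteristic
in $R$, and equals $R$ by closure under extensions. So $R$ has no nontrivial
quotient in $\mathcal{C}$, and induction gives $R\le\Gamma_m$. Thus $R$ fixes the
point $x(p)$ of the fiber. A normal subgroup of a transitive permutation group
that fixes a point is trivial, so $\Gamma\in\mathcal{C}$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:nine}}\label{app:nine}

Write $z=x_T$, and write $a,b,c,h$ for the remaining variables
$x_0,x_1,x_2,x_3$, as far as they occur. Put
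\[
e=1-a-b,\qquad\Delta(y)=1-y+y^2 .
\]
The roots $\omega,\bar\omega$ of $\Delta$ are the solutions of $1-y=1/y$.
Formula~\eqref{eq:G} gives the second column below. Solving $G=1$ for $z=Q/P$
gives the other two.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|l|l|l}
 & G & P & Q\\ \hline
\F_1 & a+\dfrac{b+z-abz}{1+az-a^2bz} & (1-ab)\Delta(a) & e\\
\F_2 & a+b+\dfrac{(1-ab)z}{1+(a+b)z} & \Delta(a)-be & e\\
\F_5 & a+\dfrac{b+c+z+abc}{1+a(c+z)} & \Delta(a) & 1-a-c\Delta(a)-b(1+ac)\\
\F_6 & a+b+\dfrac{c+z+bcz}{1+(a+b)z} & \Delta(e)+bc & e-c\\
\F_7 & a+b+\Bigl(a+\dfrac{1+bz}{c+z+bcz}\Bigr)^{-1}
     & \Delta(e)+bc(1-ae) & e-c(1-ae)\\
\F_8 & a+b+\Bigl(a+\dfrac{1+bz}{c+z}\Bigr)^{-1} & \Delta(e) & e-c(1-ae)\\
\F_9 & a+b+\dfrac{c+h+z+bch}{1+(a+b)(h+z)} & \Delta(e) & e-c-h(\Delta(e)+bc)
\end{array}
\]
Let $V$ be the hypersurface $f=Q-zP=0$ in the torus, and let $U$ be the set of
$x'\in(\C^*)^{q-1}$ with $PQ\ne0$. Then $V$ is the disjoint union of a copy of
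$U$ and $\{P=Q=0\}\times\C^*$, so $\chi(V)=\chi(U)$. A singular point of $V$
must satisfy $P=Q=0$ and $dQ=z\,dP$.

\subsection{The Seven Sets of Prime Degree}

Restriction to $\{0,T\}$ shows that $\Sym(3)$ is a section of every
$\Gamma(\F)$. By~(S), the group is therefore not solvable whenever $d(\F)$ is a
prime at least $5$. For $\F_4$ the degree is $11$ by Lemma~\ref{lem:count}. For
six more sets we check that $V$ is smooth and apply~(E).

\emph{The set $\F_1$.} On $e=0$ the two factors of $P$ are equal. So $P=Q=0$
implies $dP=0\ne dQ$, and $V$ is smooth. The set $U$ is given by
$a\notin\{0,\omega,\bar\omega\}$ and $b\notin\{0,1-a,1/a\}$. The three excluded
values of $b$ are distinct except at $a=1$, where two coincide. Hence
$\chi(U)=(-2)(-2)+1$, and $d=5$.

\emph{The set $\F_2$.} Here $P=1-a-b+a^2+ab+b^2$ defines a smooth conic. It
meets each of $a=0$, $b=0$, $e=0$ and the line at infinity in two non-real
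points, and these eight points are distinct. In particular it is transversal
to $Q=0$, so $V$ is smooth. The complement of the four lines has $\chi=1$.
Hence $\chi(U)=1-(2-8)$, and $d=7$.

\emph{The sets $\F_5$ and $\F_8$.} The solution set of $u_0+u_1y+u_2z=0$ in
$(\C^*)^2$ has $\chi=-1$ if $u_0u_1u_2\ne0$, and $\chi=0$ otherwise. In both
cases $f$ has this form.

For $\F_5$ take $y=b$. If $u_1=u_2=0$, then $u_0=1-a\ne0$, so $V$ is smooth. The
locus $u_0u_1u_2\ne0$ is given by $a\notin\{0,\omega,\bar\omega\}$ and
$c\notin\{0,-1/a,(1-a)/\Delta(a)\}$. Since $\Delta(a)+a(1-a)=1$, the only
coincidence is again at $a=1$. So this locus has $\chi=5$, and $d=5$.

For $\F_8$ take $y=c$. If $u_2=0$, then $u_0=e\ne0$, so $V$ is smooth. The locus
$u_0u_1u_2\ne0$ is given by $e\notin\{0,\omega,\bar\omega\}$ and
$a\notin\{0,1-e,1/e\}$. It is isomorphic to the set $U$ of $\F_1$, so $d=5$.

\emph{The set $\F_6$.} In the coordinates $(e,b,c,z)$ we have
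$\partial f/\partial b=-cz\ne0$, so $V$ is smooth. For fixed $e$, the fiber of
$U$ is the product set $\{b\ne0,1-e\}\times\{c\ne0,e\}$ with the curve
$bc=-\Delta(e)$ removed. This curve never passes through $(1-e,e)$. The fiber
therefore has $\chi=1-(-2)=3$ for $e\notin\{0,1,\omega,\bar\omega\}$. It has
$\chi=0-(-1)=1$ for $e\in\{0,1\}$, and $\chi=1-0=1$ for
$e\in\{\omega,\bar\omega\}$. Hence $\chi(U)=3(-3)+4=-5$, and $d=5$.

\emph{The set $\F_7$.} We have $P+bQ=1-ae$. So $P=Q=0$ would force both $ae=1$
and $e=0$, and $V$ is smooth. Project $U$ to $(a,b)\in(\C^*)^2$. If $ae\ne1$,
the fiber is given by $c\notin\{0,g,g-1/b\}$, where $g=e/(1-ae)$. It has
$\chi=-2$, except over the three lines $e=0,\omega,\bar\omega$, where it has
$\chi=-1$. Within the torus, each of these lines has $\chi=-1$. The curve $ae=1$
is disjoint from them and has $\chi=-2$, and the fibers over it are $\C^*$. Hence
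\[
\chi(U)=(-2)\cdot0+3\cdot(-1)+2\cdot(-2)=-7,
\]
and $d=7$.

\subsection{The Set $\F_9$}

Setting $z=0$ in $f_{\F_9}$ gives $f_{\F_6}$, with $h$ as the top variable. As in
the proof of Lemma~\ref{lem:restrict}, fact~(R) shows that $\Gamma(\F_6)$ is a
section of $\Gamma(\F_9)$. So the latter is not solvable.

\subsection{The Set $\F_3$}

Adding $212$ to $\F_1$ replaces $1/z$ by $1/z+b$ in $X^{-1}+M$, and so lowers $W$
by $b$. Write $\Delta=\Delta(a)$ and $\kappa=a\Delta+a-1$. Since
$1-ab=\Delta+ae$, we get
\[
W=e+\kappa+\frac{\Delta^2}{e},\qquad P=e^2+\kappa e+\Delta^2,\qquad Q=e .
\]
With $e'=1/z-\kappa-e$, the surface $V$ is $ee'=\Delta^2$. Its singularities are
two ordinary double points, at $e=e'=\Delta=0$. Both lie in the torus, since
$b=1-a$ and $1/z=a-1$ there.

Let $D$ be the curve $P=0$ in $(\C^*)^2$. The discriminant of $P$ in $e$ is
$W_+W_-$, where
\[
W_+=\kappa+2\Delta=a^3+a^2+1,\qquad W_-=\kappa-2\Delta=a^3-3a^2+4a-3 .
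\]
Both cubics have discriminant $-31$, and they are coprime because $\kappa$ and
$\Delta$ are. So $D$ is smooth and irreducible. It is a double cover of $\C^*$
branched at six points, less the two points with $b=0$, where $P=\Delta$. Thus
$\chi(D)=-8$. The curve $D$ meets $e=0$ in two points, so
$\chi(V)=\chi(U)=1-(-10)=11$. Removing the two double points and applying~(E)
gives $d(\F_3)=9$.

In the $(a,b)$-plane, the curves $e=0$ and $D$ map to $p_2=0$ by their Gauss
maps, which have degrees $1$ and $8$ by~(E). Hence $\Gamma(\F_3)$ is primitive,
by~(R) and Lemma~\ref{lem:primitive}.

Since $\partial W/\partial b=\Delta^2/e^2-1$, the three curves $b=0$, $e=\Delta$
and $e=-\Delta$ map to $p_1=0$. Each is parametrized by $a$, and $W$ restricts
to $\Delta/(1-a)$, $W_+$ and $W_-$, respectively. The three maps
$a\mapsto r_0$ are therefore
\[
\frac{a^2(2-a)}{(1-a)\Delta},\qquad\frac{a^2(3a+2)}{W_+},\qquad
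\frac{a(3a^2-6a+4)}{W_-}.
\]
Each has degree $3$. Together they account for all nine sheets, so the inertia
group in~(R) is trivial. A small loop around $r_0=0$ acts as a transposition for
each of the first two maps, and trivially for the third. Hence $\Gamma(\F_3)$ has
an element with exactly five fixed points. An element of $\AGL(2,3)$ fixes $0$,
$1$, $3$ or $9$ points, so by~(S) the group is not solvable.\hfill$\square$

\section{Proof of Corollary~\ref{cor:numbers}}\label{app:numbers}

The variety $V_\F$ and the map $\gamma$ are defined over $\mathbb{Q}$. We apply
Hilbert's irreducibility theorem in the form of
\cite[Prop.~3.3.5 and Thm.~3.4.4]{SerreTG}. For $n$ outside a set of density
zero, it shows that the fiber over $p=n/|n|$ consists of $d(\F)$ algebraic
points, which $\mathrm{Gal}(\overline{\mathbb{Q}}/\mathbb{Q})$ permutes through a
group containing $\Gamma(\F)$. By Proposition~\ref{prop:cap}, the number
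$2^{|n|\capa(\F,p)}$ is the value at $x(p)$ of the monomial $\prod_sx_s^{-n_s}$.
It suffices to show that, for almost all $n$, no other point of the fiber gives
the same value. The number and the point then have the same stabilizer.

Exclude a proper algebraic set of vectors $p$, so that over the rest $\gamma$ is
a covering and $Q\ne0$ on its fibers. Let $y(p)$ be a local inverse other than
$x(p)$. Suppose that the real-analytic function $\sum_sp_s\log|y_s/x_s|$
vanishes on an open set. Taking real parts in~\eqref{eq:grad} gives $|y_s|=x_s$
for $s<T$, and hence also for $s=T$. So the series $W$ converges absolutely at
$y'$, and $|W(y')|=W(x')$. This series has nonnegative coefficients and contains
the monomials $1$, $x_s^2$ and $x_s^3$. Equality in the triangle inequality
forces $y_s^2$ and $y_s^3$ to be positive. Then $y=x$, a contradiction.

The exceptional vectors $p$ therefore lie in a closed set of measure zero, and
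the integer vectors in these directions have density zero. The last assertion
of the corollary follows from Theorem~\ref{thm:main}.\hfill$\square$

\end{document}
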